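\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{nclaim}{Claim}{\bfseries}{\itshape}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\SPTWO}{\ensuremath{\Sigma^\mathsf{P}_2}\xspace}
\newcommand{\Udef}{\mathcal{U}_\mathrm{def}}
\newcommand{\Uatt}{\mathcal{U}_\mathrm{att}}
\newcommand{\DefFirst}{\textsc{CP(Pure Defense, Any Pure Attack)}\xspace}
\newcommand{\AttFirst}{\textsc{CP(Pure Attack, Any Pure Defense)}\xspace}
\newcommand{\FixDef}{\textsc{CP(Fixed Defense, Pure Attack)}\xspace}
\newcommand{\CND}{\textsc{CliqueNodeDeletion}\xspace}
\newcommand{\QDNF}{\ensuremath{\exists\forall}\textsc{3-DNF}\xspace}

\newcommand{\defdecproblem}[3]{%
  \par\medskip\noindent
  \fbox{\begin{tabular}{@{}l@{~~}p{0.8\linewidth}@{}}
    \textsf{\bfseries Problem:} & #1\\
    \textsf{\bfseries Input:} & #2\\
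    \textsf{\bfseries Question:} & #3
  \end{tabular}}\par\medskip}

\begin{document}

\title{Network Resilience: A Short Proof that Controller Placement
  is $\Sigma^\mathsf{P}_2$-Complete when the Defender Moves First}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Hardness Proof for Controller Placement}
\institute{}
\maketitle

\begin{abstract}
In the controller placement game, a defender puts controllers on $k$
vertices of a graph, an attacker removes $\ell$ vertices, and the defender
earns one point for each vertex that is still connected to a controller.
Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff proved that it is
\SPTWO-complete to decide whether a defender who moves first, with a pure
strategy, can secure a given score.  Their proof builds on the
\SPTWO-hardness of destroying all cliques of a given size by vertex
deletions, and it uses exchange arguments to normalize the moves of both
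players.

We prove the theorem by one short reduction from quantified satisfiability,
with no intermediate problem and no exchange argument.  The hard instances
are split graphs with $k=\ell+1$; for $k\le\ell$ the problem is trivial.
\end{abstract}

\section{Introduction}

Many questions about the resilience of a network are games with two rounds:
a designer commits to a plan, and an adversary who knows the plan does as
much damage as possible.  If the adversary's task is \NP-hard, then the
designer's task is often complete for \SPTWO, the second level of the
polynomial hierarchy.

We consider such a game from the study of telecommunication
networks~\cite{Fortz}.  The defender installs controllers at some vertices of
a graph, after which the attacker deletes some vertices.  A vertex remains in
service if it can still reach a controller.  Gutowski, Junosza-Szaniawski,
Lauerbach, and Wolff~\cite{GJLW} determined the complexity of several versions
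of this game.  Their main result~\cite[Theorem~2]{GJLW} states that the
defender's problem is \SPTWO-complete.

Their proof has two stages.  The first, which they cite, leads from quantified
satisfiability to \CND, the problem of destroying all $t$-cliques of a graph by
deleting $s$ vertices.  It is due to Rutenburg~\cite{Rutenburg} and was worked
out by Chaplick, Gutowski, and Krawczyk~\cite[Appendix~A]{CGK}, using variable
gadgets, clause gadgets, and a case analysis of the cliques that arise.  The
second stage pads the instance until $s>\binom t2+2t$ and builds a graph of
node, edge, and copy vertices.  Three exchange arguments then move the attack
to node vertices, the controllers off the node vertices, and the controllers
off the edge vertices.

\paragraph{Our Contribution}

We replace both stages by one reduction, whose analysis is shorter than that
of the second stage alone (Theorem~\ref{thm:main}).  The only result that it
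relies on is the \SPTWO-completeness of quantified 3-DNF formulas.

Our graph consists of a clique and of some triples of clique vertices, each
adjacent to its entries.  By deleting $n$ clique vertices, the attacker cuts
off at most $n^3$ triples.  We choose the triples so that this bound is attained
exactly by the assignments that falsify the formula and by $n+1$ disjoint
\emph{blocks}.  The defender has $n+1$ controllers and must spend one on each
block.  This one device selects the values of the existential variables,
keeps the clique in service, and leaves no spare controller that would have to
be moved.

The two \NP-completeness results for pure
strategies~\cite[Theorems~1 and~3]{GJLW} follow from the same construction
(Corollary~\ref{cor:np}).  We do not revisit the results of~\cite{GJLW} on
mixed strategies, interval graphs, and treewidth.

\paragraph{Related Work}

The ingredients of the reduction have precedents.  A clique with an extra
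vertex for each edge of a given graph is a standard tool for reducing
\textsc{Clique} to separation problems; see Marx~\cite{Marx} and Drange, Dregi,
and van~'t~Hof~\cite{DDH}.  Gutowski et al.~\cite{GJLW} apply it to the present
game.  Our count of disabled vertices is a version of theirs for triples, and
our triples $(u,u,u)$ play the role of their copy vertices.  It is also well
known that constraints on three variables can be encoded by cliques in
3-uniform hypergraphs; see, e.g.,~\cite{LVW}.

Using up the first player's budget with disjoint obstacles is a familiar idea
in interdiction.  The closest example that we know of is due to Klimm and
Matuschke~\cite[Appendix~C]{KM}.  In their reduction to a path interdiction
problem, each path to be hit belongs to a variable or encodes a falsifying
assignment; Claim~\ref{claim:full} below has the same pattern.  Gr\"une and
Wulf~\cite{GW} prove \SPTWO-hardness for many interdiction problems, including
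\CND, by means of a general framework and gadgets that make elements
invulnerable.  What we add is a way to combine the above ideas directly in the
game.

\section{Preliminaries}

We use the notation of~\cite{GJLW}.  In a graph~$G$, a \emph{$k$-defense} is a
set~$D$ of at most $k$ vertices, called \emph{controllers}, and an
\emph{$\ell$-attack} is a set~$A$ of at most $\ell$ vertices.  The two sets may
intersect.  A vertex \emph{survives} if it lies in a component of $G-A$ that
contains a controller.  All other vertices, including those of~$A$, are
\emph{disabled}.  We write $\Udef(G,D,A)$ and $\Uatt(G,D,A)$ for the numbers of
surviving and disabled vertices, respectively.  A \emph{split graph} is a graph
whose vertex set can be partitioned into a clique and an independent set.  For
a set~$S$, let $S^3$ be the set of ordered triples over~$S$, with repetitions
allowed.

\paragraph{Complexity}

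Hardness refers to polynomial-time many-one reductions.  By a \emph{3-DNF
formula} over $x_1,\dots,x_n$, where $n\ge3$, we mean a disjunction of
\emph{terms}, each of which is a conjunction of three literals of distinct
variables.  We identify a term with its set of literals, and an
\emph{assignment} with the set of the $n$ literals that it makes true.

\defdecproblem{\QDNF}
{A 3-DNF formula $\varphi$ over $x_1,\dots,x_n$ and an integer $a$ with
  $0\le a\le n$.}
{Is $\exists x_1\dots\exists x_a\,\forall x_{a+1}\dots\forall x_n\colon\varphi$
  true?}

\noindent
This problem is \SPTWO-complete, as shown by
Stockmeyer~\cite[Theorem~4.1]{Stockmeyer} and Wrathall~\cite{Wrathall}.
(Allowing shorter terms makes no difference: contradictory terms can be
dropped, and a short term~$\tau$ can be replaced by
$(\tau\wedge y)\vee(\tau\wedge\bar y)$ for a new universal variable~$y$.)

\paragraph{Problem Statements}

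Our subject is the game in which the defender moves first.

\defdecproblem{\DefFirst}
{A graph $G$ and positive integers $k$, $\ell$, $\delta$.}
{Does some $k$-defense $D$ satisfy $\Udef(G,D,A)\ge\delta$ for all
  $\ell$-attacks~$A$?}

\noindent
Two companion problems have a threshold~$\alpha$ in place of~$\delta$ and ask
for an $\ell$-attack~$A$ with $\Uatt(G,D,A)\ge\alpha$.  In \FixDef, the
defense~$D$ is part of the input.  In \AttFirst, the inequality must hold for
all $k$-defenses~$D$.

\section{Pure Strategies}

Can the defender keep $\delta$ vertices in service?  If $k\le\ell$, the answer
is no, since the attacker can delete all controllers.  One more controller
makes the question as hard as it is in general.

\begin{theorem}\label{thm:main}
  \DefFirst is \SPTWO-complete, even for split graphs and $k=\ell+1$.
\end{theorem}

\begin{proof}
  The problem is in \SPTWO because it has the form $\exists D\,\forall A$,
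  followed by a condition that can be tested in polynomial time.  For hardness,
  let $\langle\varphi,a\rangle$ be an instance of \QDNF with $n$ variables, and
  let $L$ be the set of the $2n$ literals.

  Using new elements as fillers, form pairwise disjoint $n$-element sets
  $Q_1,\dots,Q_{n+1}$, called \emph{blocks}, such that
  \[
    Q_i\cap L=\{x_i,\bar x_i\}\ \text{ for } i\le a
    \qquad\text{and}\qquad
    Q_i\cap L=\emptyset\ \text{ for } i>a .
  \]
  Let $U=L\cup Q_1\cup\dots\cup Q_{n+1}$, and let $T$ be the set of all triples
  $(u,v,w)\in U^3$ such that
  \begin{itemize}
    \item[(i)] $u,v,w$ lie in a common block, or
    \item[(ii)] $u,v,w$ are literals, no two of them are complementary, and
      $\{u,v,w\}$ is not a term of~$\varphi$.
  \end{itemize}
  Let $H$ be the split graph with clique~$U$ and independent set~$T$ in which
  each triple is adjacent exactly to its entries.  It has $O(n^4)$ vertices and
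  can be built in polynomial time.  Set
  \[
    k=n+1,\qquad \ell=n,\qquad \delta=|V(H)|-(n+n^3)+1 .
  \]
  Since $Q_1\cup Q_1^3\subseteq V(H)$, we have $\delta\ge1$.

  An attack~$A$ \emph{beats} a defense~$D$ if $\Udef(H,D,A)<\delta$, that is,
  if at least $n+n^3$ vertices are disabled.  A set~$A$ is \emph{full} if
  $A\subseteq U$, $|A|=n$, and $A^3\subseteq T$.

  \begin{nclaim}\label{claim:count}
    Let $D$ be a defense and $A$ an $n$-attack.  If $A$ is full and
    $A^3\cap D=\emptyset$, then $A$ beats~$D$.  The converse holds provided
    that some vertex of~$U$ survives.
  \end{nclaim}

  Indeed, if $A$ is full, then the $n^3$ vertices of~$A^3$ are isolated in
  $H-A$.  If none of them is a controller, they are disabled together with~$A$.
  For the converse, let $B=A\cap U$.  If one vertex of the clique~$U$ survives,
  then all of $U\setminus B$ survives, and so does every unattacked triple with
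  an entry outside~$B$.  Hence all disabled vertices outside~$A$ lie in
  $(B^3\cap T)\setminus D$.  If $A$ beats~$D$, this set has at least $n^3$
  elements.  As $|B|\le|A|\le n$, it follows that $B=A$, $|A|=n$, and
  $A^3\subseteq T\setminus D$.

  \begin{nclaim}\label{claim:full}
    The full sets are exactly the blocks and the assignments that
    falsify~$\varphi$.
  \end{nclaim}

  Indeed, blocks are full by~(i), and falsifying assignments are full by~(ii).
  An assignment that contains a term $\{u,v,w\}$ is not full: the triple
  $(u,v,w)$ violates~(ii), and it violates~(i) since no block has three
  literals.  Finally, let $A$ be a full set that is not an assignment.  As
  $|A|=n$, there are $u,v\in A$ such that either $u=v$ is a filler or $u$ and
  $v$ are complementary literals.  For every $w\in A$, the triple $(u,v,w)$
  violates~(ii), so it satisfies~(i).  Thus $A$ is contained in, and hence equal
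  to, the unique block that contains~$u$.

  \medskip
  Now suppose that $\langle\varphi,a\rangle$ is a yes-instance, and fix values
  of $x_1,\dots,x_a$ that witness this.  Pick an element $u_i$ from each
  block~$Q_i$, taking the false literal if $i\le a$, and let
  $D=\{(u_i,u_i,u_i): 1\le i\le n+1\}$.  Assume that an $n$-attack~$A$
  beats~$D$.  The $n+1$ edges that join $u_i$ to $(u_i,u_i,u_i)$ are pairwise
  disjoint, so $A$ misses one of them, and the corresponding~$u_i$ survives.
  By Claim~\ref{claim:count}, $A$ is full and contains none of
  $u_1,\dots,u_{n+1}$.  In particular, $A$ is not a block.  By
  Claim~\ref{claim:full}, it is a falsifying assignment.  But it avoids
  $u_1,\dots,u_a$, so it agrees with the fixed values, a contradiction.

  Conversely, let $D$ be an $(n+1)$-defense that no $n$-attack beats.  By
  Claim~\ref{claim:count}, $D$ meets $A^3$ for every full set~$A$.  In
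  particular, it meets each of the $n+1$ disjoint sets~$Q_i^3$, so
  $D=\{d_1,\dots,d_{n+1}\}$ with $d_i\in Q_i^3$.  For each $i\le a$, choose
  $z_i\in\{x_i,\bar x_i\}$ such that $d_i\ne(z_i,z_i,z_i)$.  Let $A$ be any
  assignment that contains $z_1,\dots,z_a$.  Then $A\cap Q_i$ is $\{z_i\}$ for
  $i\le a$ and empty for $i>a$, so no $d_i$ lies in~$A^3$.  Therefore $A$ is not
  full, and by Claim~\ref{claim:full} it satisfies~$\varphi$.  Hence
  $\langle\varphi,a\rangle$ is a yes-instance.\qed
\end{proof}

What about the attacker's problems?  They correspond to formulas without
existential variables.

\begin{corollary}\label{cor:np}
  \FixDef and \AttFirst are \NP-complete, even for split graphs.
\end{corollary}

\begin{proof}
  In both problems an attack~$A$ is a certificate.  For the second one, note
  that the best reply to~$A$ saves the $k$ largest components of $G-A$, or all
  of them if there are fewer.  For hardness, recall that deciding whether a
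  3-DNF formula~$\varphi$ has a falsifying assignment is \NP-hard, as this is
  3-SAT for~$\neg\varphi$~\cite{Karp}.  Apply the above construction with $a=0$,
  and set $\ell=n$ and $\alpha=n+n^3$.

  For the first problem, pick any $u_i\in Q_i$ and let
  $D=\{(u_i,u_i,u_i):1\le i\le n+1\}$.  As before, some $u_i$ survives each
  $n$-attack.  By the two claims, the $n$-attacks that beat~$D$ are exactly the
  falsifying assignments.

  For the second problem, set $k=1$ and omit the blocks, so that $U=L$ and $T$
  is defined by~(ii) alone.  Both claims keep their proofs, and the full sets
  are now the falsifying assignments.  A full set~$A$ beats every
  $1$-defense~$D$: either Claim~\ref{claim:count} applies, or the controller
  lies in~$A^3$ and is the only survivor among at least $2n+n^3$ vertices.
  Conversely, an $n$-attack~$A$ that beats every $1$-defense beats $\{u\}$ for
  a literal $u\notin A$, so it is full by Claim~\ref{claim:count}.\qed
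\end{proof}

\section{Open Problems}

Like the reduction in~\cite{GJLW}, ours uses a large clique.  It therefore does
not address the questions raised there about planar graphs and graphs of
bounded treewidth.  Is there a comparably short reduction that shows
\SPTWO-hardness of \DefFirst for graphs of bounded degree?

\end{document}
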